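\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Sporadic spiking without noise in a map-based neuron model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transition from subthreshold oscillations to tonic spiking in the Shilnikov--Rulkov map is studied for $e-2<\alpha<e$ and small slow rate $\mu$. We locate an exponentially narrow window of the injected current in which the slow curves cross transversally and a horseshoe realizes every sequence of spikes and subthreshold oscillations. For a positive-measure set of parameters in this window, almost every state in a fixed hyperpolarized region belongs to the basin of one chaotic invariant measure. Its interspike intervals approach an explicit renewal process as $\mu\to0$.
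\end{abstract}

\section{Introduction}

Many neurons oscillate below the firing threshold and emit a spike on only some of the cycles. Such skipping is usually ascribed to noise. Shilnikov and Rulkov \cite{SR04} modified the model of \cite{R02} to obtain a planar map with stable subthreshold oscillations, and reported that it can skip irregularly with no noise at all. They attributed this to a tangle of the attracting and repelling slow curves, and suggested that the tangle contains a Smale horseshoe. Related scenarios are described in \cite{SR03,MS05}.

The rigorous theory of slow-fast maps covers slow manifolds \cite{JK}, delayed loss of stability \cite{FS,EJ}, and canard connections near a fold \cite{EKPS,Lu}. The local results determine the canard parameter up to an exponentially small ambiguity, and the tangle lies entirely within that ambiguity. Chaos of typical orbits has been studied for one-dimensional maps derived from other neuron models \cite{RSTV,LSB}. For the map of \cite{SR04} we know of no proof of the crossing, of the horseshoe, or of sustained sporadic spiking.

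In this paper we prove all three, for $e-2<\alpha<e$ and small $\mu$. With $\sigma_c=(1-\alpha)/2-\mu/4$, the crossing and the horseshoe occur in the window
\begin{equation}\label{window}
\frac{\mu}{4}\,e^{-1/\mu}<\sigma_c-\sigma<\frac{e^{-1/\mu}}{e^2\ln^2\mu},
\end{equation}
where both edges are exact up to factors $1+o(1)$. A horseshoe need not be visible to typical orbits, so the main result goes further. On a set of parameters which fills asymptotically at least a quarter of the window on a logarithmic scale, almost every orbit from a fixed hyperpolarized region spikes chaotically forever. Successive interspike intervals become independent as $\mu\to0$, and we find their law. We also show that the parameter values used to illustrate sporadic spiking in \cite{SR04} cannot sustain it in exact arithmetic.

Three features of the model make the analysis possible. At $\sigma=\sigma_c$ its quadratic part has an invariant parabola. Orbits join this parabola at a point where the fast multiplier vanishes, so their distance from it depends on their phase $\theta$ like $\mu^{-\theta}$; this gives the return map an expansion of order $\ln(1/\mu)$. Finally, the reset after a spike makes the dynamics exactly one-dimensional, although with discontinuities and infinitely many critical points.

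We treat the one-dimensional map by parameter exclusion in the tradition of Jakobson \cite{J}. Bound periods come from Benedicks and Carleson \cite{BC}. Deep returns and nested covers come from Tsujii \cite{T}; see also \cite{GS}. The closest earlier result is that of Takahasi and Wang \cite{TW} on circle maps with large expansion, logarithmic singularities and finitely many critical points.

\section{Map-based model with sporadic spiking}

The model is the map $F$ given by $\bar x=f_\alpha(x,y)$, $\bar y=y-\mu(x+1-\sigma)$, where
\[
f_\alpha(x,y)=\begin{cases}
-\alpha^2/4-\alpha+y, & x<-1-\alpha/2,\\
\alpha x+(x+1)^2+y, & -1-\alpha/2\le x\le0,\\
y+1, & 0<x<y+1,\\
-1, & x\ge y+1.
\end{cases}
\]
The first applicable line is used, and the constant input $\beta$ of \cite{SR04} is absorbed in $y$. Put
\[
N=\frac1\mu,\quad L=\ln N,\quad b=\frac{1+\alpha}2,\quad
\sigma=\sigma_c-\frac12De^{-N},\quad 0\le D\le1 .
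\]
We regard $\mu,D,b$ as independent parameters. In the proofs $\alpha$ ranges over a compact subinterval of $(e-2,e)$. Positive constants $c,C$ do not depend on $\mu$, the relation $f\asymp g$ means $c\le f/g\le C$, and $o(1)$ refers to $\mu\to0$. Where second derivatives jump, bounds apply to their one-sided values.

\subsection{Slow phase of an orbit}

Let $X=x+b$, $Y=y+1-b^2$ and $\lambda=-\mu/4-De^{-N}/2$. Below the threshold, that is for $X\le b$, the map becomes
\begin{equation}\label{map}
\bar X=(X+\tfrac12)_+^2-\tfrac14+Y,\qquad \bar Y=Y-\mu(X-\lambda),
\end{equation}
which does not involve $b$. A \emph{spike} is a visit to $X>b$. It is followed by a reset to $X=b-1$, either directly or through the value $Y+b+b^2$. In terms of $z_k=N(1+2X_k)$ and $v_k=z_{k+1}-z_k-1$, system (\ref{map}) reads
\begin{equation}\label{zv}
v_{k+1}=\frac\mu2\left[(z_{k+1})_+^2-(z_k)_+^2-2z_k-1\right]-De^{-N}.
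\end{equation}
For $z_k,z_{k+1}\ge0$ this is
\begin{equation}\label{quad}
v_{k+1}=\mu v_k(z_k+1+v_k/2)-De^{-N}.
\end{equation}
The invariant parabola at $D=0$ is $v=0$.

For $X\le-1/2$ the map is affine, with multipliers $\rho=1-\mu+O(\mu^2)$ and $1-\rho$, where $\rho(1-\rho)=\mu$. Define the \emph{phase} $\theta$ and a transverse coordinate $r$ by
\[
(X-\lambda,\;Y-\lambda-\tfrac14)=-(\lambda+\tfrac12)\rho^\theta\,(1,\rho)+r(1-\rho)^\theta\,(1,1-\rho).
\]
The affine map is then $(\theta,r)\mapsto(\theta+1,r)$. The attracting slow curve ${\cal S}_s$ is the line $r=0$, continued forward by $F$. It meets $X=-1/2$ at $\theta=0$.

The \emph{rest region} is ${\cal R}=[-6,-\frac12]\times[-5,-\frac12]$ in the $(X,Y)$-plane. There $\theta\le-0.4N$, so $r$ and its first two derivatives are $O(e^{-0.39NL})$. Also, in $C^2({\cal R})$,
\begin{equation}\label{Theta}
\theta=\Theta(\bar Y)+O(\mu),\qquad
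\Theta(Y)=\log_\rho\frac{\lambda+1/4-Y}{(2\rho-1)(\lambda+1/2)},
\end{equation}
and $\Theta'=(N+O(1))/(1/4-Y)$.

A \emph{cycle} is an excursion from $\cal R$ back to $\cal R$. It is \emph{silent} if it contains no spike. The \emph{spike train} of an orbit records $0$ for each silent cycle and $1$ for each spiking one. Interspike intervals are counted in cycles.

\subsection{Limit circle map}

Put $a=(e-1)/2$ and $w=a^2+1/4$. The assumption $e-2<\alpha<e$ says that $b-1<a<b$. The ratio $a/w$ is irrational because $e$ is transcendental.

With $Y$ frozen at $-a^2$, the fast map has a repelling point $a$ with multiplier $e$ and a superstable point $-w$. Let $X_j^\pm(s)$ be its orbit with $X_j^\pm-a\sim\pm e^{s+j}$ as $j\to-\infty$. The orbit $X^-$ falls to $-w$ directly, and $X^+$ does so after a spike. Set
\[
\Sigma_\pm(s)=-\sum_{j<0}(X_j^\pm-a)-\sum_{j\ge0}(X_j^\pm+w),
\qquad \Sigma_\pm(s+1)=\Sigma_\pm(s)+a+w .
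\]
The function $\Sigma_+$ is smooth and has negative derivative away from a set $s_b+\mathbb Z$, at which the rising orbit hits $b$. Here $ds_b/db\asymp1$.

The function $\Sigma_-$ is $C^{1,1}$ and does not depend on $b$. Below the threshold the fast map is convex and nondecreasing, so $X_j^-$ is a convex nonincreasing function of $e^{s+j}$. Hence $X_j^--X_{j+1}^-\le-(e-1)\partial_sX_j^-$. Summation gives $\Sigma_-'\ge(a+w)/(e-1)>a$. Therefore
\[
M(\theta)=\omega+\frac{\Sigma_-(\theta+\tau)-a(\theta+\tau)}{w}
\]
is a circle diffeomorphism, which depends on $(\omega,\tau)\in\mathbb T^2$. It will describe the change of phase over a silent cycle. For $D=\mu^p$ the relevant values are
\begin{equation}\label{omtau}
\tau=\tau_0-pL,\qquad \omega=\omega_0+a\tau/w,
\end{equation}
where, with $n_0=\lfloor eN\rfloor$,
\[
\tau_0=\ln\frac{\mu^{n_0+1}n_0!}{2(e-1)},\qquad
\omega_0=\Theta\Big(\frac\mu2-\frac{(\mu n_0-1)^2}4\Big).
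\]

Let $I_p$ be the closed arc $[0,1-p]$. Let ${\cal E}\subset(0,1)\times\mathbb T^2$ be the open set of those $(p,\omega,\tau)$ for which
\begin{itemize}
\item[(E1)] every orbit of $M$ visits the complement of $I_p$;
\item[(E2)] the iterates $M^j(\theta)$, $j\ge1$, of each endpoint $\theta$ of $I_p$ avoid both endpoints until they leave $I_p$.
\end{itemize}
On $\cal E$ define
\[
k(\theta)=\min\{k\ge1: M^{k-1}(\theta)\notin I_p\},\qquad
P_k=\mathrm{Leb}\{\theta\in\mathbb T:k(\theta)=k\}.
\]
In particular $P_1=p$.

\subsection{Window of chaos}

\begin{theorem}\label{T1}
Fix $\alpha\in(e-2,e)$ and $\eta\in(0,1)$, and put $D_-=\mu/2$, $D_+=2e^{-2}L^{-2}$. For all sufficiently small $\mu$ and all $D\in[0,1]$, every orbit starting in $\cal R$ makes infinitely many cycles, and the following holds.
\begin{itemize}
\item[(a)] If $D\le(1-\eta)D_-$, every cycle contains a spike.
\item[(b)] If $D\ge(1+\eta)D_+$, every cycle is silent.
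\item[(c)] If $(1+\eta)D_-\le D\le(1-\eta)D_+$, then ${\cal S}_s$ crosses the repelling slow curve ${\cal S}_u$, defined in Section~\ref{split}, transversally. The return map has a hyperbolic set whose full orbits correspond one-to-one, through their spike trains, to all sequences in $\{0,1\}^{\mathbb Z}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T2}
Fix a compact set ${\cal K}\subset\cal E$, a number $\eta>0$ and an integer $j\ge1$. Let $\mu$ be sufficiently small, let $D=\mu^p$, and suppose that the triple $(p,\omega,\tau)$ given by (\ref{omtau}) lies in $\cal K$. Then for all $\alpha\in(e-2,e)$ outside a set of measure less than $\eta$, which depends on $\mu$ and $p$, the following holds.
\begin{itemize}
\item[(a)] The map $F$ has an ergodic invariant probability measure with a positive Lyapunov exponent, whose basin contains Lebesgue almost every point of $\cal R$.
\item[(b)] For almost every point of $\cal R$, every finite binary word occurs in the spike train with positive frequency.
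\item[(c)] For almost every point of $\cal R$, each block $(k_1,\dots,k_j)$ of consecutive interspike intervals has a frequency, which differs from $P_{k_1}\cdots P_{k_j}$ by less than $\eta$.
\end{itemize}
\end{theorem}

The hypothesis of Theorem~\ref{T2} is often met. Both (E1) and (E2) hold if $M(I_p)\cap I_p=\emptyset$. The mean length of $M(I_p)$ over $\tau$ is $1-p$, so this happens on a part of $\mathbb T^2$ of measure at least $2p-1$. Thus $|{\cal E}|\ge1/4$.

Up to an exponentially small error, (\ref{omtau}) is linear in $p$, with slopes $-L$ and $-aL/w$. By Weyl's criterion the curve $(p,\omega,\tau)$ becomes equidistributed as $\mu\to0$. Hence, for every small $\mu$, the theorem applies on a proportion at least $1/4-o(1)$ of the rectangle $(e-2,e)\times(0,1)$ of parameters $(\alpha,p)$. This is a set of positive area in the $(\alpha,\sigma)$-plane.

\section{Crossings of slow curves and the horseshoe}

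Put $r_0=e^{-NL/4}$ and consider the annulus $\theta\in\mathbb T$, $|r|\le r_0$. It contains the coordinates of all points of $\cal R$. We follow a point of the annulus from its representative with $-2\le\theta<-1$. Time $0$ is the first iterate with $z\ge0$, and $\zeta=z_0$. Primes denote derivatives in $\theta$ at fixed $r$.

\subsection{Splitting function}\label{split}

Put $t=1/\rho-\zeta$ and $\hat\mu=\mu/\rho^3$. On the line $r=0$ one has $\zeta=N(1+2\lambda)(1-\rho^\theta)$ with $0\le\theta<1$, and
\[
v_0=\frac{1+2\lambda-\mu\zeta}\rho-1+\frac\mu2\zeta^2 .
\]
Completing the square, we find on the whole annulus
\begin{equation}\label{entry}
\zeta=\theta+O(\mu),\qquad v_0=\frac\mu2(t^2+\hat\mu)+O(e^{-N/2}),\qquad \frac\mu3\le t\le\frac1\rho,
\end{equation}
with errors in $C^2$. The two ends of the range of $t$ meet at one point of the circle, which we call the \emph{junction}.

Let $n_1=\lfloor2N\rfloor$ and $n_2=\lfloor5N\rfloor$. Iterate (\ref{quad}) backward from $z^0_{n_2}=n_2+\phi$, $v^0_{n_2}=0$, always taking the small root for $v$. Down to time $n_1$ the multiplier exceeds $1.9$ in modulus. Hence $v_k^0=O(e^{-N})$ and $z_k^0=k+\phi+O(Ne^{-N})$, holomorphically in bounded $\phi$. These orbits form the repelling slow curve ${\cal S}_u$.

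For an orbit from the annulus, define $\phi$ and the \emph{splitting function} $h$ by
\[
z_{n_1}=z^0_{n_1}(\phi),\qquad h=\frac{v_{n_1}-v_{n_1}^0(\phi)}{U(n_1+\phi)},\qquad U(z)=\mu^z\Gamma(z+1).
\]
Simple zeros of $h$ on $r=0$ are transversal crossings of ${\cal S}_s$ and ${\cal S}_u$.

\begin{lemma}\label{L1}
One has $\phi=\theta+O(\mu)$ and $h=g-D$, where
\begin{equation}\label{g}
\ln g=\ln\frac{t^2+\hat\mu}2-Lt-\ln\Gamma(2-t)+O(\mu L).
\end{equation}
Both errors are in $C^2$.
\end{lemma}

\begin{proof}
Treat $\zeta$ and $v_0$ in (\ref{quad}) as independent complex variables, with $\zeta$ within $1/4$ of $[0,1]$ and $|v_0|\le2\mu$. While $\sum_{i\le k}|v_i|\le1/8$, we have $|v_{k+1}|\le\mu(k+3)|v_k|+e^{-N}$. By Stirling's formula, a product of consecutive factors $\mu(k+3)$ with $k\le n_1$ is $O(e^{0.39N})$. Thus
\[
|v_k|\le\mu^{k+1}(k+2)!+O(e^{-N/2}),\qquad k\le n_1 .
\]
The sum of these bounds is $O(\mu)$, which closes the induction and gives $\phi=\zeta+O(\mu)$. For $k\ge N/2$ they are $O(e^{-N/2})$, so there $z_k=k+\phi+O(e^{-cN})$.

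Put $h_k=v_k/U(z_k)$. Since $U(z+1)=\mu(z+1)U(z)$ and $d\ln U/dz=O(L)$,
\[
h_{k+1}=(1+O(Lv_k))h_k-De^{-N}/U(z_{k+1}).
\]
The product of the first factors is $1+O(\mu L)$, and its part with $k\ge N/2$ is $1+O(e^{-cN})$. For the forcing terms we use the incomplete gamma identity
\[
e^{-N}\sum_{k\ge1}\frac{N^{k+\phi}}{\Gamma(k+\phi+1)}
=\frac1{\Gamma(1+\phi)}\int_0^Ne^{-s}s^\phi\,ds=1+O(e^{-cN}).
\]
Terms with $k\notin[N/2,2N]$ contribute $O(e^{-cN})$, both here and in the recursion. Also $v^0_{n_1}/U(n_1+\phi)=O(e^{-cN})$. Therefore
\[
h=\frac{v_0}{U(\zeta)}(1+O(\mu L))-D+O(e^{-cN}).
\]
The errors are holomorphic in $(\zeta,Nv_0)$. Cauchy estimates and (\ref{entry}) now give the claim.
\end{proof}

It follows from (\ref{g}) that $\min g\sim D_-$, attained near the junction, and that $\max g\sim D_+$, attained at $t\sim2/L$. For $\ell=g'/g$ we have
\begin{equation}\label{ell}
\ell=L-\frac{2t}{t^2+\hat\mu}+O(1),\qquad
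\ell'=\frac{2(\hat\mu-t^2)}{(t^2+\hat\mu)^2}+O(1).
\end{equation}

\subsection{Jump and return}

For $k\ge n_1$ put
\[
Q_k=\frac{\mu U(k+\phi)}{2(\mu k-1)},\qquad \kappa_k=Q_kh .
\]
The \emph{exit time} $n$ is the first $k\ge n_1$ with $X_k>b$ or $\kappa_k\le-0.01$. Write $Q=Q_n$ and $\kappa=\kappa_n$. A \emph{piece} is a set on which the exit time, the presence of a spike and the time of reset are fixed. The return map of the annulus is denoted by $(\theta,r)\mapsto(\bar\theta,\bar r)$.

\begin{lemma}\label{L2}
Every point of the annulus returns to $\cal R$ in $O(N)$ iterates. The cycle has a spike if $h\ge0$, and it is silent if $h\le-\mu^{10}$. Moreover:
\begin{itemize}
\item[(i)] $|\kappa|\le C$, and either $|\kappa|\ge c$ or $Q\ge e^{cN}$. The first alternative holds on silent cycles and whenever $|h|\ge\mu^{10}$.
\item[(ii)] On each piece $\bar\theta=H(\phi,\kappa,b)$, where $H$ has bounded first and second derivatives and $H_\kappa\asymp-1$. On spiking pieces $H_b\asymp-1$.
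\item[(iii)] For $\pm h\ge\mu^{10}$,
\begin{equation}\label{limit}
\bar\theta=\omega_0+\frac{\Sigma_\pm(s)-a\phi}{w}+o(1)\pmod 1,\qquad s=\ln|h|+\phi+\tau_0 .
\end{equation}
The error is in $C^1$ with respect to $(\phi,s)$. For the sign $+$ this holds at any fixed distance from $s_b+\mathbb Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi_k=X_k-X_k^0$ and $\psi_k=\chi_{k+1}-\chi_k$. Then $\chi_{n_1}=0$ and $\psi_{n_1}=\frac\mu2hU(n_1+\phi)$. The quadratic map gives
\begin{gather*}
\psi_{k+1}=(\mu z^0_{k+1}+\chi_k+\chi_{k+1})\psi_k+\mu v_k^0\chi_k,\\
Y_k=Y_k^0+\psi_{n_1}-\mu\sum_{n_1\le i<k}\chi_i .
\end{gather*}
While these deviations are small, induction shows that $|\psi_{k+1}|\ge1.9|\psi_k|$ and $|\chi_k|\le2|\psi_k|$. Multiplying the ratios $\psi_{k+1}/\psi_k$ and then summing, we obtain
\[
\chi_k=\kappa_k\big(1+O(|\kappa_k|+\mu)\big),\qquad k\ge2.5N,
\]
for small complex $\kappa_k$. Let $\Psi_m$ be the entire function with
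\[
\Psi_m(m\kappa)=m\Psi_m(\kappa)+\Psi_m(\kappa)^2,\qquad \Psi_m(\kappa)=\kappa+O(\kappa^2).
\]
Apply the last estimate a large fixed number of iterates before time $k$, and iterate forward. It follows that, as $\mu\to0$ and $\mu k\to m\in[2.6,5]$,
\begin{equation}\label{Psi}
\chi_k\to\Psi_m(\kappa_k),\qquad \sum_{i<k}\chi_i\to\sum_{j<0}\Psi_m(m^j\kappa_k).
\end{equation}
The convergence is locally uniform in the complex variables $(\phi,\kappa_k)$, so it holds with all derivatives. The Taylor coefficients of $\Psi_m$ are nonnegative, and $\Psi_m'\ge1/2$ on $[-0.1,\infty)$.

We have $X_k^0=(\mu k-1)/2+O(\mu)$ and $\ln Q_k=k\ln(\mu k/e)+O(L)$, while $|h|\le2$ and $a<b<1.86$. Hence $eN-CL\le n\le4.9N$ and $-0.06\le\kappa\le C$. If $n\le(e+c)N$, then $X_n^0$ is a definite distance below $b$, and so $|\kappa|\ge c$. This proves (i) and the criterion for a spike.

At the exit, $Y_n=-(X_n^0)^2+O(\mu)$ lies in $[-4,-0.7]$. On a silent cycle $X_n$ is a definite distance below the repelling point of the fast map. After a spike the same is true of the reset value, because $b-1<a$. In both cases the orbit falls into $\cal R$ in fewer than $J$ iterates, with $J$ fixed. Put $a_n=(\mu n-1)/2$ and $w_n=a_n^2+1/4$. Since $Y_n^0=\mu/2-(a_n+\mu\phi/2)^2+O(e^{-N/2})$, formula (\ref{Theta}) gives, modulo $1$,
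\[
\bar\theta=\Theta\Big(\frac\mu2-a_n^2\Big)
-\frac1{w_n}\Big[a_n\phi+\sum_{k<n}\chi_k+\sum_{j=0}^{J-1}(X_{n+j}+w_n)\Big]+O(\mu).
\]
The error has two derivatives of the same order in $(\phi,\kappa,b)$.

By (\ref{Psi}), the bracket has bounded first and second derivatives. In the limit each of its terms is nondecreasing in $\kappa$ and in $b$, since the subthreshold fast map is nondecreasing. The term $X_n$ has $\kappa$-derivative at least $1/2$, and the reset term has $b$-derivative $1$. This proves (ii).

If $|h|\ge\mu^{10}$, then $n=n_0+O(L)$. In that case
\[
\ln|\kappa|=s+n-n_0+o(1),\qquad
\Theta(\mu/2-a_n^2)=\omega_0-\frac aw(n-n_0)+o(1).
\]
The two sums in the bracket add up to $-\Sigma_\pm(s+n-n_0)+o(1)$, and (iii) follows.
\end{proof}

The derivatives of $\ln Q$ are bounded. Hence
\begin{equation}\label{chain}
\begin{aligned}
\bar\theta'&=H_\kappa\kappa'+O(1), & \kappa'&=Q\,(h'+O(|h|)),\\
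\bar\theta''&=H_\kappa\kappa''+O(1+\kappa'^2),\quad & \kappa''&=Q\,(h''+O(|h'|+|h|)).
\end{aligned}
\end{equation}
A cycle has $O(N)$ iterates and ends in $\cal R$. So, on each piece, the derivatives of orders one and two in $(\theta,r,b)$ obey
\begin{equation}\label{crude}
|\partial\bar\theta|,\ |\partial^2\bar\theta|\le e^{CN},\qquad
|\bar r|,\ |\partial\bar r|,\ |\partial^2\bar r|\le r_0^{3/2}.
\end{equation}
Quantities of order $e^{CN}r_0$ will be called \emph{negligible}.

\subsection{Birth of the horseshoe}\label{horse}

\begin{proof}[Proof of Theorem~\ref{T1}]
Parts (a) and (b) follow from Lemma~\ref{L2} and the extreme values of $g$.

In case (c), $h$ has a zero on $r=0$ with $(2+c)/L\le t\le1-c/L$. By (\ref{ell}), $h'\asymp LD$ there, so the crossing is transversal. Let $B$ be the $\mu^2$-neighborhood of this zero on the circle. It contains two intervals on which $\mu^{10}\le\pm h\le\mu^9$. On each of them $s$ sweeps a range of length $L+o(1)$, the value of $\phi$ is almost constant, and $|\bar\theta'|\ge N$.

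By (\ref{limit}), the interval with $h<0$ contains a subinterval $B_0$ mapped monotonically onto a $c$-neighborhood of $B$. For $h>0$, the images of the successive smooth pieces of $\Sigma_+/w$ are translates of one interval by multiples of $a/w$ modulo $1$. This rotation is minimal. Hence one of a bounded number of successive pieces contains an interval $B_1$ with the same property. Cycles from $B_0$ are silent and cycles from $B_1$ have a spike. A change of $r$ has a negligible effect.

For $i=0,1$ the return map on $B_i\times[-r_0,r_0]$ can thus be written in the standard cross form $\theta=A_i(\bar\theta,r)$, $\bar r=R_i(\bar\theta,r)$, for all $\bar\theta\in B$. By (\ref{crude}), the map $(A_i,R_i)$ has Lipschitz constant $o(1)$ in the norm $\max(|\theta|,r_0^{-1/2}|r|)$. So for each binary sequence $(i_k)$ the system
\[
\theta_k=A_{i_k}(\theta_{k+1},r_k),\qquad r_{k+1}=R_{i_k}(\theta_{k+1},r_k),\qquad k\in\mathbb Z,
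\]
has exactly one solution. The same Lipschitz bound is the cone condition for hyperbolicity.
\end{proof}

\section{Reduction to a one-dimensional map}

From now on $D=\mu^p$ and $(p,\omega,\tau)\in\cal K$. Fix a small number $\varrho>0$. Constants may depend on $\varrho$, except in terms written $O(\varrho)$ or $O(\varrho^2)$. Those of Lemma~\ref{L2} do not depend on it.

\subsection{Shape of the return map}

The function $h$ now has two zeros, at $t_1\sim\sqrt{2D}$ and $t_2=p+o(1)$. The arc $h<0$ is thus $o(1)$-close to $I_p$. We call the two zeros and the junction \emph{poles}. Let $\delta$ be the smaller of $1/L$ and the distance to the poles.

The arc $g\ge\varrho D$ is \emph{active}, and its complement is \emph{passive}. The two parts of the active arc with $h<0$ are \emph{collars}; their length is $O(1/L)$. The part $|Lt-2|\le\varrho$ is the \emph{fold zone}.

\begin{lemma}\label{L3}
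\begin{itemize}
\item[(i)] On the active arc outside the fold zone, $cL\le|\bar\theta'|\le C/\delta$ and $|\bar\theta''|\le C|\bar\theta'|/\delta$ on every piece. On its silent cycles $|\bar\theta'|\asymp1/\delta$.
\item[(ii)] If the fold zone contains no discontinuity, then $|\bar\theta''|\asymp L^2$ there, and it contains one critical point.
\item[(iii)] On the passive arc $\bar\theta=M(\theta)+O(\varrho)$, and $\bar\theta-M\to0$ in $C^1$ at any fixed distance from the ends of $I_p$. This arc contains one critical point, at $\theta=1-p+o(1)$. Within $1/L$ of it, $|\bar\theta''|\asymp L$. Elsewhere $|\bar\theta'|\asymp1+|h'/h|$ and $|\bar\theta''|\le C|\bar\theta'|/\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
On the active arc $t\gg\sqrt\mu$ and $|h|\le Cg$. Outside the fold zone, (\ref{ell}) gives $|\ell|\asymp L+1/t$ and $|h''|\le C|\ell h'|$. If $|\ln(g/D)|\ge1$, then $|h'/h|\asymp|\ell|$. Where $g\asymp D$, the ratio $|h/h'|$ is comparable to the distance to the nearest zero. Thus $cL\le|h'/h|\le C/\delta$, and also $|h'|\ge\mu$. Either alternative in Lemma~\ref{L2}(i) yields $|\kappa'|\ge cL$. Now (i) follows from (\ref{chain}).

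In the fold zone $h\sim g$, $\kappa\asymp1$, $|\ell|\le\varrho L$ and $\ell'=-\frac12L^2(1+O(\varrho))$. The term $H_\kappa\kappa''$ therefore dominates $\bar\theta''$. At the two ends of the zone $\ell$ is of order $L$ with opposite signs. This proves (ii).

On the passive arc $\kappa\asymp-1$ and $s=\phi+\tau+\ln(1-g/D)$. So (\ref{limit}) gives the comparison with $M$, and also
\[
w\bar\theta'=\Sigma_-'(s)-a+o(1)+(\Sigma_-'(s)+o(1))\,h'/h .
\]
For $t>t_2$ put $k=-h'/h$. Then $0<k\le2\varrho L$ and $(\ln k)'\asymp L$. For small $k$ we have $\bar\theta'\asymp1$. For $k\ge c$, formula (\ref{chain}) gives $-\bar\theta''\asymp Lk$. Hence there is exactly one critical point, at which $k\asymp1$, and integration gives the stated bounds.

For $t<t_1$ we have $g'=-t(1+o(1))+O(L\mu)$ and $g''=O(1)$. Hence $\bar\theta'\asymp1+t/D$ and $|\bar\theta''|\le C/D\le C\bar\theta'/t$.
\end{proof}

The parts of the passive arc with $t>t_2$, $g\ge C_1D/L$, or with $C_1D\le t<t_1$, will be called \emph{steep}. Here $C_1$ is so large that they lie at least $2/L$ from the critical point. The rest of the passive arc is \emph{neutral}; on it $|\bar\theta'|\le C$. All these arcs are defined on $r=0$ and then used for every $r$. The estimates above hold on slightly larger arcs as well.

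A \emph{step} is a run of cycles up to and including the first one that starts outside the neutral arc. For small $\varrho$, condition (E1) and compactness bound the number of cycles in a step. By (E2), a passive cycle that starts near an end of $I_p$ is followed only by cycles that start a definite distance from both ends, up to and including the next spike. So at most one cycle of a step starts near an end of $I_p$.

We next keep discontinuities away from critical points. Let $s_1$ be the value of $s$ at $t=2/L$, $r=0$. In the fold zone $s=s_1+O(\varrho^2)$. Let $s_2$ be the value of $s$ at the first spike after the passive critical point of $r=0$. Neither number depends on $b$. Remove those $b$ for which $s_1$ or $s_2$ is within $\varrho$ of $s_b+\mathbb Z$, and discard any remaining interval shorter than $\varrho$. This removes measure $O(\varrho)$ and leaves a bounded number of intervals. Let $\cal B$ be one of them.

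\subsection{Images of the reset line}

Call a graph $r=\gamma(\theta,b)$, $\theta\in\mathbb R$, \emph{admissible} if its $C^{1,1}$ norm is at most $r_0$. By (\ref{crude}), the first two $\theta$-derivatives of a step along such a graph differ negligibly from those obtained by composing the partial $\theta$-derivatives of its cycles.

All resets land on the segment $X=b-1$, $-4\le Y\le-a^2+c$. It reaches $\cal R$ in a bounded number of iterates, with $\partial\theta/\partial Y\asymp N$. It therefore defines an admissible graph, which we restrict to a fixed $\theta$-interval of length $O(N)$ containing all resets. This graph is the \emph{base}. A unit interval of $\theta$ will be called a \emph{turn}.

Fix an interval $\cal I$ of length $CN$ that contains the domain of the base and lifts of the images of all silent arcs. A \emph{branch} is a maximal interval, meeting $\cal I$, on which the step from $r=0$ has a given number of cycles and its last cycle starts in a given collar or steep arc. There are $O(N)$ branches.

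Silent cycles do not involve $b$, and their estimates remain valid if the threshold is raised to $1.9$. So the silent part of a branch $j$ can be slightly enlarged, independently of $b$ and $\gamma$, and the step still has $|\bar\theta'|\ge c$ on it. By (\ref{crude}) the image of an admissible graph over this interval is a graph of norm at most $e^{CN}r_0^{3/2}$. Multiply it by a cutoff function that depends only on $j$, has $C^2$ norm at most $N^C$, and equals $1$ on the image of the true silent part. The result is an admissible graph ${\cal T}_j\gamma$, and
\begin{equation}\label{contr}
\|{\cal T}_j\gamma-{\cal T}_j\tilde\gamma\|_{C^0}\le r_0\|\gamma-\tilde\gamma\|_{C^0}.
\end{equation}

Starting from the base, these operations produce a countable tree of \emph{sheets}, labeled by words in $j$. A sheet produced by a collar has domain $\cal I$. On such sheets and on the base we use the coordinate $\xi=L\theta$. A sheet produced by a steep arc is called \emph{fine}. Its domain is a short fixed arc around the $M$-image of an end of $I_p$, and its coordinate is $\xi=L^{3/2}\theta$. Every step from a fine sheet ends with a spike.

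Let $\cal X$ be the disjoint union of all sheets. A step defines a map $G:{\cal X}\to\cal X$, which sends a point to the base exactly when the step has a spike. Orbits of $G$ represent exact orbits of $F$. Put
\[
\Lambda=L^{1/2},\qquad u=\Lambda b\in{\cal U}=\Lambda{\cal B}.
\]
From now on $G'=\partial_\xi G$. The \emph{singular set} in the $(\xi,u)$-plane of a sheet is the closure of the following points: the ends of the sheet, the critical points of $G$, and the points where a cycle of the step starts at a pole, at an end of one of our arcs, or at a discontinuity. Let $d$ be the smaller of $1$ and the distance to this set.

\begin{proposition}\label{P1}
There are $C$, independent of $\mu$, and $K=K(\mu)\ge\Lambda$ with the following properties.
\begin{itemize}
\item[(G1)] Off the singular set, $\Lambda d/C\le|G'|\le K$, $|\nabla\ln|G'||\le C/d$ and $|\partial_uG|\le C\Lambda$.
\item[(G2)] Along any graph $u=u(\xi)$ with Lipschitz constant at most $1/C$ over an interval $J$ with $|J|\le1$,
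\[
|\{\xi\in J:d<y|J|\}|\le Cy^{1/2}|J|\qquad\text{for all }y>0 .
\]
\item[(G3)] There is a countable family $\cal V$ of $C^1$ functions from $\cal U$ to the base, with $\Lambda/C\le|dV/du|\le C\Lambda$. Wherever $|G'|<\Lambda^{0.9}$, some $V\in\cal V$ satisfies
\[
\Lambda d^2/C\le|G-V(u)|\le C|G'|^2/\Lambda .
\]
\item[(G4)] For each $n\ge1$, the family $\cal V$ has a subset of at most $C^n$ elements which is $K^{-3n}$-dense in the uniform norm.
\end{itemize}
\end{proposition}

\begin{proof}
Take $K=e^{CN}$. There are two kinds of critical points. In the fold zone $|\bar\theta''|\asymp L^2$. At the passive critical point $|\bar\theta''|\asymp L$, and the remaining cycles of the step have first derivative of order $L$ and second derivative $O(L^2)$. By the choice of $\cal B$, in both cases $G$ has no discontinuity within $\xi$-distance $c$ of the critical point, and $|G''|\asymp L$ there.

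Outside these neighborhoods Lemma~\ref{L3} gives $|G'|\ge c\Lambda$. Indeed, a step into a fine sheet gains the factor $\Lambda$ from the change of coordinate. A step out of one loses this factor but gains $cL$ from the spike. All other steps expand by at least $cL$.

Each cycle of a step except the last has bounded derivative. So the chain rule and Lemma~\ref{L3} give $|G''/G'|\le C/d$. Up to negligible terms, $b$ enters only through a final spike, for which Lemma~\ref{L2} gives $\partial_b\bar\theta\asymp-1$ and $|\partial_b\bar\theta'|\le C(1+|\bar\theta'|)$. This proves (G1).

Let $\cal V$ consist of the critical values of all sheets, including those from the turns adjacent to their domains. The derivative of a critical value is $\partial_uG$ at the critical point. At distance $y\le c$ from that point, $|G'|\asymp Ly$, $|G-V|\asymp Ly^2$ and $d\le y$. This proves (G3).

By (\ref{contr}), two sheets whose words have the same last $k$ letters are $2r_0^{k+1}$-close. Their corresponding critical values, being local extrema, are $e^{CN}r_0^{k+1}$-close. Choose $k=\lfloor C'n/L\rfloor$ with $C'$ large, so that this is less than $K^{-3n}$. For $k\ge1$ there are at most $(CN)^{k+1}\le C^n$ classes of critical values. For $k=0$ the turn does not matter either, because the return map is periodic in $\theta$, and there are at most $C$ classes. This proves (G4).

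For (G2), consider a square in the $(\xi,u)$-plane whose side is a small multiple of the smaller of $1$ and its distance to the preimages of the poles. We claim that in this square the singular set lies on at most $C$ graphs $\xi=\xi(u)$, each with Lipschitz constant at most $C$. Only the discontinuities need an argument. They are given by
\[
X_k=b\qquad\text{or}\qquad X_{k+1}-Y_{k+1}=b+b^2,
\]
where $k$ does not exceed the exit time. In both cases $X_k=b+O(\mu)$. With $n_b=(1+2b)N$, it follows from (\ref{Psi}) that either $|k-n_b|\le C$ or
\[
\mu|k-n_b|\asymp Q_k|h| .
\]
In the square $h$ varies by a bounded factor. If $|h|\ge\mu^{10}$, the left side is of order one. Otherwise $\delta\le\mu^8$, and $n_b$ varies by $o(1)$ in the square. Since $Q_{k+1}\ge2Q_k$, in either case only a bounded number of $k$ can occur.

The left sides of the two discontinuity equations are monotone in the starting phase of that cycle, with derivative at least $cL$ in modulus. The earlier cycles of the step have derivative at least $c$ there, by the choice of $\cal B$. A discontinuity therefore moves with $|d\theta/db|\le C/L$. This gives $|d\xi/du|\le C$ on every sheet and proves the claim.

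A bounded number of preimages of poles lie near $J$, and they move negligibly with $u$. Let $y<1$ and remove their $Cy|J|$-neighborhoods. The rest of the graph over $J$ is covered by $O(\ln(2/y))$ squares, and each contributes $O(y|J|)$ to the set in (G2). This proves (G2).
\end{proof}

\section{Exclusion of parameters}

Divide every sheet into \emph{cells} of $\xi$-length between $1$ and $2$. This section uses only (G1)--(G4) and the size of $\Lambda$.

\begin{proposition}\label{P2}
For all $u\in\cal U$ outside a set of measure $o(1)|{\cal U}|$, the following holds.
\begin{itemize}
\item[(a)] Along every orbit that avoids the singular set, $|(G^n)'|\ge\Lambda^{0.4n}$ for infinitely many $n$.
\item[(b)] For every interval $J$ and all large $n$, a proportion $1-o(1)$ of $J$ is a disjoint union of intervals which $G^n$ maps onto cells with distortion $1+o(1)$. The terms $o(1)$ do not depend on $J$.
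\end{itemize}
\end{proposition}

\begin{proof}
Put $\epsilon=0.01$. Along an orbit $\xi_i$ write
\[
d_i=d(\xi_i,u)=\Lambda^{-q_i},\qquad \Delta_i=|(G^i)'(\xi_0)|,\qquad Z_m=\sum_{i<m}\Delta_i/d_i .
\]
Let ${\cal U}_n$ be the set of $u$ for which the orbit of every $V(u)$, $V\in\cal V$, satisfies
\begin{equation}\label{R}
d_i\ge\tfrac12\Lambda^{-\epsilon(i+1)}\quad(i<n),\qquad
\Delta_i\ge\tfrac12\Lambda^{0.9i}\quad(i\le n).
\end{equation}
Thus ${\cal U}_0=\cal U$.

\medskip\noindent\emph{Distortion.}
Suppose that $\xi_0$ is moved by $y\le c/Z_m$. By (G1) and induction on $i$, the point $\xi_i$ moves by at most $2\Delta_iy$, and the numbers $d_i$ $(i<m)$ and $\Delta_i$ $(i\le m)$ change by factors $1+O(yZ_m)$.

The same holds for motion along a curve $\xi_0=V(u)$ starting from $u\in{\cal U}_m$. Indeed, along this curve
\[
\frac{d\xi_i}{d\xi_0}=(G^i)'(\xi_0)\Big(1+\frac{du}{d\xi_0}\sum_{j<i}\frac{\partial_uG(\xi_j)}{(G^{j+1})'(\xi_0)}\Big),
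\]
and the bracket is $1+O(\Lambda^{-0.9})$ by (\ref{R}) and the induction hypothesis. The images of the curve are graphs $u(\xi)$ of slope $O(1/\Lambda)$, so (G2) applies to them.

\medskip\noindent\emph{Free times.}
Given $W_0\ge0$, define a sequence that remembers recent approaches to the singular set. If $q_i\ge W_i+\epsilon$, call $i$ a \emph{deep return} and put $E_i=q_i-W_i$, $W_{i+1}=q_i$. Otherwise put $E_i=0$ and $W_{i+1}=(W_i-\epsilon)_+$. Then
\begin{equation}\label{W}
q_i\le W_m+2\epsilon(m-i)\qquad(i<m).
\end{equation}
Call $m$ \emph{free} if $q_m\ge W_m$. Deep returns and zeros of $W$ are free, so free times occur infinitely often. We claim that, for $u\in{\cal U}_n$ and any orbit, a free time $m\le n$ satisfies
\begin{equation}\label{free}
\Delta_m\ge\Lambda^{0.4(m-i)}\Delta_i\quad(i<m),\qquad
Z_m\le\Lambda^{W_m-0.3}\Delta_m .
\end{equation}

Split the orbit, from any chosen time on, into consecutive blocks. If $|G'(\xi_i)|\ge\Lambda^{0.9}$, the block starting at $i$ has length one. Otherwise take $V$ from (G3) and put $y=|\xi_{i+1}-V|$. The length of the block is then the first $k\ge1$ with $y\Delta_{k-1}(V)>\Lambda^{-2\epsilon k}$. We follow blocks only up to time $n+1$.

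Let $i+l\le n$, with $1\le l<k$, be an interior time of such a block. By (\ref{R}), $yZ_l(V)=o(1)$. So the orbit of $\xi_{i+1}$ follows that of $V$ for $l$ steps with bounded distortion, and $q_{i+l}\le2\epsilon l$. On the other hand,
\[
\Lambda d_i^2/C\le y\le2\Lambda^{-0.9(l-1)},
\]
whence $q_i\ge0.45l$. By (\ref{W}), $W_{i+l}\ge0.43l>q_{i+l}$. Thus no interior time is free.

Over a complete block, (G3) and (\ref{R}) give
\[
|(G^k)'(\xi_i)|\ge c(\Lambda y)^{1/2}\Delta_{k-1}(V)
\ge c\Lambda^{1/2-\epsilon k}\Delta_{k-1}(V)^{1/2}\ge\Lambda^{0.4k}.
\]
The stretch from any time to a later free time consists of complete blocks. This proves the first inequality in (\ref{free}). The second follows from it and (\ref{W}).

\medskip\noindent\emph{Deep returns are rare.}
We treat two situations together. In the first, $u\in{\cal U}_n$ is fixed and $\xi_0$ ranges over an interval $J$ of length $\Lambda^{-W_0}$. In the second, $\xi_0=V(u)$ ranges over $J=V({\cal U})$, $W_0=0$, and only points with $u\in{\cal U}_n$ are counted. Let $\mathbf P$ be normalized Lebesgue measure on $J$. Points that hit the singular set by time $n$ form a null set and are ignored.

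Fix times $m_1<\dots<m_k\le n$ and integers $e_j\ge1$. Let $\Omega$ be the set where $E_{m_j}\ge\epsilon e_j$ for all $j$. To each point of $\Omega$ attach the radii
\[
R_j=\Lambda^{-W_{m_j}}/\Delta_{m_j},\qquad
\tilde R_j=d_{m_j}/\Delta_{m_j}\le\Lambda^{-\epsilon e_j}R_j .
\]
By (\ref{free}), $R_j\le|J|$ and $R_jZ_{m_j}\le\Lambda^{-0.3}$. In particular $R_{j+1}\le\tilde R_j$. Let $O_j$ and $\tilde O_j$ be the unions of the intervals of $J$ with these radii, centered at the points of $\Omega$. Then $O_{j+1}\subset\tilde O_j$.

By Vitali's lemma, choose disjoint intervals among those forming $O_j$, so that every other one meets a chosen one of at least half its radius. Consider a chosen interval enlarged five times. It is mapped in $m_j$ steps, with bounded distortion, onto a graph of some length $l\le C$. The intervals of $\tilde O_j$ assigned to it are mapped into the part of this graph where $d\le C\Lambda^{-\epsilon e_j}l$. By (G2), $|\tilde O_j|\le C\Lambda^{-\epsilon e_j/2}|O_j|$. Therefore
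\[
\mathbf P(\Omega)\le\prod_j\Lambda^{-\epsilon e_j/3}.
\]
Now $\Lambda^{E_i/8}\le1+\sum_{l\ge1}\Lambda^{\epsilon l/4}\mathbf 1\{E_i\ge\epsilon l\}$. Multiply these inequalities over any $k$ times not exceeding $n$, integrate, and apply Markov's inequality. For the sum over these times we get
\begin{equation}\label{LD}
\mathbf P\Big(\sum E_i\ge y\Big)\le2^k\Lambda^{-y/8}.
\end{equation}

\medskip\noindent\emph{Induction on $n$.}
Take the subset of $\cal V$ given by (G4) for $n+1$. Discard $u\in{\cal U}_n$ if, for one of its members, $\sum_{i\le n}E_i>\epsilon^2(n+1)$. By (\ref{LD}) this costs at most $(C\Lambda^{-\epsilon^2/8})^{n+1}|{\cal U}|$. The sum over all $n\ge0$ is $o(1)|{\cal U}|$. We check that each remaining $u$ lies in ${\cal U}_{n+1}$.

Along the orbit of a member of the subset, $q_i\le\epsilon+\sum_{j\le n}E_j$ for $i\le n$. The sum vanishes if $n=0$, because a nonzero $E_0$ is at least $\epsilon$. Thus $q_i\le\epsilon(n+1)$ in all cases.

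There are at most $\epsilon(n+1)$ deep returns, and at most $2\epsilon(n+1)$ other times with $W_i>0$. Each of the remaining times is free and forms a block of length one with $|G'|\ge\Lambda^{0.98}$. Other complete blocks expand. A last, unfinished block starting at $i$ has derivative at least $c|G'(\xi_i)|\ge\Lambda^{-\epsilon(n+1)}$. Hence
\[
\Delta_{n+1}\ge\Lambda^{(0.98\cdot0.97-0.01)(n+1)}\ge\Lambda^{0.9(n+1)} .
\]
Finally, $Z_{n+1}\le K^{2(n+1)}$. The distortion estimate and (G4) therefore transfer the bounds on $d_n$ and $\Delta_{n+1}$ to all of $\cal V$, with a loss of at most a factor $2$. This is (\ref{R}) for $n+1$.

\medskip\noindent\emph{Typical orbits.}
Let $u\in\bigcap{\cal U}_n$. Part (a) follows from (\ref{free}). For (b) we may assume that $|J|=\Lambda^{-W_0}\le1$. Suppose $W_n>0$. If $n-k$ is the last zero of $W$, then the sum of $E_i$ over $n-k\le i<n$ is at least $\epsilon k/2$. If there is no zero, the sum over $i<n$ is at least $(\epsilon n-W_0)/2$. By (\ref{LD}),
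\[
\limsup_{n\to\infty}\mathbf P(W_n>0)\le\sum_{k\ge1}(2\Lambda^{-\epsilon/16})^k=o(1).
\]
If $W_n=0$, then by (\ref{free}) an interval around $\xi_0$ of length $O(\Lambda^{-0.4n})$ is mapped onto the cell of $\xi_n$ with distortion $1+O(\Lambda^{-0.3})$. Two such intervals coincide or have disjoint interiors. At most two of them stick out of $J$. This proves (b).
\end{proof}

\section{Statistics of interspike intervals}

We now prove Theorem~\ref{T2} for the parameters of Proposition~\ref{P2}. The excluded values of $\alpha$ have measure less than $\eta$ if the compact range of $\alpha$ is chosen large, then $\varrho$ small, and then $\mu$ small.

Distances between measures are taken in total variation. A family of probability measures on $\cal X$ is \emph{spread at scale} $l=l(\mu)$ if, for each $y>0$, there is $c>0$ such that for small $\mu$ each measure is within $y$ of a mixture of uniform distributions on $\theta$-intervals of length at least $cl$.

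\begin{lemma}\label{L4}
Let $\pi$ be spread at scale $1$. With $\pi$-probability $1-o(1)$, the step has $k(\theta)$ cycles and ends with a spike. The measure $G_*\pi$ is spread at scale $1$, and its distribution of $\theta\bmod1$ is $o(1)$-close to the uniform one.
\end{lemma}

\begin{proof}
Discard small neighborhoods of the finitely many relevant $M$-preimages of the ends of $I_p$. By Lemma~\ref{L3}(iii), the remaining points follow $M$ in $C^1$ until they enter the interior of the spiking arc. There $s'=L(1+o(1))$.

Fix a large integer $R$ and cut this arc into intervals of length $R/L$. On each of them the transported density and $\phi$ are almost constant, while $s$ is almost uniform on a range of length $R$. By (\ref{limit}), the image is close to the average of $R$ translates of one probability density by successive multiples of $(a+w)/w$. That density is the image of the uniform distribution under one smooth piece of $\Sigma_+/w$. So the image is spread at scale $1$. By the mean ergodic theorem for the rotation through $a/w$, its projection to the circle tends to $1$ in $L^1$ as $R\to\infty$. Compactness makes this uniform in $b$.
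\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\pi$ be any absolutely continuous probability on $\cal X$. By Proposition~\ref{P2}(b), for large $n$ the measure $G^n_*\pi$ is $o(1)$-close to a mixture of uniform distributions on cells.

By (G1) and (G2), all but an arbitrarily small part of a cell splits into intervals of fixed $\xi$-length on which $d\ge c$ and the distortion is close to $1$. On a fine sheet the same is true of intervals of $\theta$-length of order $1/L$, since its steps avoid the ends of $I_p$. A step multiplies the $\theta$-length of these intervals by at least $cL$ if its last cycle is active, and by at least $c$ if that cycle is steep.

So a cell of a sheet that is not fine reaches scale $1$ in one step, or in two if it passes through a fine sheet. A fine cell needs at most one more. By Lemma~\ref{L4}, for all large $n$ the measure $G_*^n\pi$ is spread at scale $1$, has mass $1-o(1)$ on the base, and has almost uniform phase.

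Steps from different turns of the base differ negligibly in $C^1$ on their smooth pieces. Let $\nu_*$ be the image of the uniform distribution on one fixed turn. Applying one more step, we obtain
\begin{equation}\label{forget}
\limsup_{n\to\infty}\|G_*^n\pi-\nu_*\|=o(1),\qquad\text{uniformly in }\pi .
\end{equation}

Straube's theorem \cite{St} states that a nonsingular map $G$ of a probability space $({\cal X},m)$ has an absolutely continuous invariant probability if there are $\delta_0>0$ and $\vartheta<1$ such that $m(E)<\delta_0$ implies $\sup_nm(G^{-n}E)<\vartheta$. Take $m$ equivalent to Lebesgue measure. Then (\ref{forget}) verifies the condition and gives an invariant probability $\nu$.

Apply (\ref{forget}) to the normalized positive and negative parts of $\pi-\nu$. The distance between $G^n_*\pi$ and $\nu$ is eventually halved, and repetition shows that it tends to zero. Hence $\nu$ is mixing, and its basin has full Lebesgue measure in $\cal X$. The function $\ln|G'|$ is bounded above, so Proposition~\ref{P2}(a) and Birkhoff's theorem give it a mean of at least $0.4\ln\Lambda$. A step lasts at most $CN$ iterates. Distributing $\nu$ along the steps therefore yields an ergodic measure of $F$ with a positive Lyapunov exponent.

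To finish (a), we show that almost every point of each line $r=\mathrm{const}$ eventually spikes. An orbit that never spikes must end every step in a collar. On the silent part of a collar, Lemma~\ref{L3}(i) gives $|\bar\theta''|\le C\bar\theta'^2$. Hence the sum of $\sup|\bar\theta'|^{-1}$ over the turns of its image is at most a constant times the length of the collar plus $C/L$. By induction, the points of one turn of an admissible graph that make $n$ such steps have measure at most $(C/L)^n$. Almost every other point reaches the base under a local diffeomorphism. Fubini's theorem now gives (a).

For (b), let $E$ be the set where the density of $\nu$ is positive. It is forward invariant up to null sets. Given $y>0$, choose an interval in which $E$ has density at least $1-y$. By Proposition~\ref{P2}(b) and (\ref{forget}), the set $E$ has density at least $1-Cy$ in some cell of the base. The base has finitely many cells, so one of them lies in $E$ up to a null set.

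The images of this cell contain an interval of $\theta$-length at least $c$. By (\ref{limit}) and minimality of the rotation, a further image contains an arc of the base over the interval $B$ of Section~\ref{horse}. An admissible graph over $B_0$ or $B_1$ is mapped across $B$ as an admissible graph. So this arc contains, for each finite word, an interval of points whose spike trains begin with that word. The interval has positive $\nu$-measure, and Birkhoff's theorem gives (b).

The frequency in (c) is the probability of the block under $\nu$ conditioned on the base. This measure is spread at scale $1$ and has almost uniform phase. By Lemma~\ref{L4}, the first interval equals $k_1$ with probability $P_{k_1}+o(1)$. The set $k(\theta)=k_1$ is a finite union of arcs. Unless its probability is already arbitrarily small, conditioning on it leaves the measure spread at scale $1$. By Lemma~\ref{L4} the next phase is then almost uniform again. Induction over the $j$ intervals proves (c).
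\end{proof}

\section{Conclusion}

For $e-2<\alpha<e$ and small $\mu$, the tangle and the horseshoe proposed in \cite{SR04} exist in the window (\ref{window}). Under the hypotheses of Theorem~\ref{T2} the chaos governs typical orbits from the rest region. Each spike almost erases the phase of the oscillation, and the silent cycles transport the new phase by a circle diffeomorphism until the next spike. The position in the window, $p=\ln D/\ln\mu$, is the limiting probability that a spike is followed at once by another.

We have not treated parameters outside $\cal E$, where $M$ may have a periodic orbit inside the silent arc, nor values of $\alpha$ outside $(e-2,e)$. The proofs give no numerical bound on how small $\mu$ must be.

\section{Appendix: Published parameter values}

Sporadic spiking is illustrated in \cite{SR04} at $\alpha=1.25$, $\sigma=-0.13$, $\mu=0.02$. These values give exactly $D=0$. Call $n$ a \emph{subthreshold maximum} if $x_{n-1}<x_n\le0$ and $x_{n+1}\le x_n$.

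\begin{proposition}
At these parameter values no orbit has a spike between two subthreshold maxima.
\end{proposition}

\begin{proof}
By (\ref{zv}), below the threshold $v_{k+1}>0$ whenever $v_k>0$ or $z_k<-1/2$.

We first show that if $v\le0$ at a point below the threshold, then the next reset, if any, has $Y\le-0.47$. On the parabolic part $Y_k=0.01(1+v_k)-X_k^2$, and $Y$ decreases while $X>0$. If $v\le0$ all the way to the spike, the last point below the threshold has $X>1.11$, and the claim follows.

Otherwise let $n$ be the last time before the spike with $v_n\le0$. Then $z_n<0$ by (\ref{zv}). When $z_k,z_{k+1}<0$, we have $z_{k+2}-z_{k+1}=0.99+0.02|z_k|$. By induction from $k=n$, it follows that $z_{k+1}-z_k\le1.1+0.03|z_k|$ as long as $z_k<0$. At the first time $m>n$ with $z_m\ge0$, this gives $|z_{m-1}|\le1.14$, $z_m\le1.1$ and $0<v_m\le0.025$. Now (\ref{quad}) gives by induction
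\[
0<v_{m+i}\le0.0125\,(0.02)^i(i+2)!,\qquad i\le z_{m+i}\le i+1.2,\qquad i\le120 .
\]
Indeed, $122!<0.14\cdot50^{120}$, and the bounds on $v$ sum to less than $0.05$. Thus $0.7\le X_{m+120}<b$ and $Y_{m+120}\le-0.47$. From then on $X$ increases up to the spike, which proves the claim.

After a reset with $Y\le-0.47$, the variable $X$ decreases from $0.125$ to at most $-0.32$, and then decreases again, to at most $-0.68$. There $z<-1/2$, so from the next iterate on $X$ increases up to another spike. No subthreshold maximum occurs on the way. Finally, $v<0$ both at a subthreshold maximum and at such a reset. The argument therefore repeats forever after the first spike that follows a subthreshold maximum.
\end{proof}

The alternation reported for these values is thus not an exact orbit. Rounding is the likely cause: at $\mu=0.02$ the asymptotic formula (\ref{window}) places the window about $10^{-24}$ below $\sigma=-0.13$, far beyond the resolution of double precision.

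\end{document}
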